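# Structure of optimal running strategies based on anaerobic energy: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Bonnans and Aftalion on the optimal way to run a race. As in their work, the drag $\phi$ is smooth and increasing, $v\phi'(v)$ is nondecreasing, and the race is too long to be run at maximal force. For any nonnegative $C^2$ rate of energy recreation, an optimal trajectory starts at maximal force and ends with no energy. When this rate is a positive constant, the trajectory consists of a maximal force arc, possibly an arc of constant speed, and a zero energy arc. The first statement follows from two explicit variations. For the second, we show that any run is matched or beaten by one that goes as fast as possible under a bound on the speed. The same argument covers their relaxed model of recreation when slowing down, under their monotonicity hypothesis. No maximum principle or multiplier is used.

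**Key-words:** Running race, anaerobic energy, optimal control, singular arc, state constraint, convexity.

## 1 Introduction

How to spread a limited supply of energy over a race is a basic question for a runner. Keller [6, 7] made it a control problem by coupling Newton's law with an energy balance. For a race that is not a sprint, his strategy has three parts:

1. a start with the largest available force,
2. a stretch at constant speed,
3. a finish during which the energy stays at zero.

That no other succession of arcs can be optimal requires a proof. For Keller's equations, where the drag is linear and the oxygen uptake constant, Hamburger [4] derived the optimal strategy from Pontryagin's principle. Maroński [8, 9] obtained the three phases by Miele's method, which compares trajectories through Green's theorem. (Our account of [4, 8, 9] rests on their summaries and, for [4], its introduction.)

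Bonnans and Aftalion [3, Theorem 3.2], see also [2], proved the structure for a nonlinear drag. They also described the two ends of the race when the oxygen uptake depends on the energy, a result on which [1] builds. Their proof passes through a relaxed problem, a constraint qualification and a costate driven by a measure. It then excludes jumps of this measure and studies the switching function arc by arc.

We prove their theorem, under the same hypotheses, with Gronwall's lemma, the intermediate value theorem and one integration by parts. The steps are

- a variation near the finish, which gives both the exhaustion of the energy and the presence of the last arc,
- a variation near the start, which gives the first arc when the oxygen uptake is variable,
- for a constant uptake, a comparison with a one-parameter family of strategies, which excludes all other successions of arcs at once.

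Several ingredients are borrowed. A direct comparison of trajectories, without a costate, is the principle of [8, 9], the closest work in spirit. Integrating a tangent inequality against a monotone weight is the classical route to majorization inequalities such as those of [5]. Convexity of the energy balance is exploited for vehicles in [10]. Observation (8) below and the last step of Lemma 3.3 come from [3, Lemma 3.7], and are proved again here. What we add is the choice of the competitor in Proposition 3.5 and the variations of Lemmas 3.2 and 3.4.

Section 2 describes the ideas informally, section 3 contains the statements and complete proofs, and section 4 concludes.

## 2 Informal presentation of the argument

Add the kinetic energy to the anaerobic energy. The force then disappears from the balance: the total is fed by the oxygen uptake and drained by the power $P(v)$ lost to drag, which is a convex function of the speed. One more unit of distance, gained at speed $v$, therefore costs $P'(v)$, and energy is best spent when the speed is low.

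At the start the speed vanishes and distance is almost free, so the runner should use all his force. At the finish, cutting the force for a short time costs only a second order loss of distance, so energy should not be kept until the last instant.

For a constant uptake, consider a runner who goes as fast as he can without exceeding a speed $c$. Given any rival, we choose $c$ so that both finish with the same total energy. While our runner accelerates, he has spent at least as much as the rival. While he slows down, he has spent at most as much. In both phases his extra spending is thus placed at low speeds, and he covers at least the same distance.

## 3 Mathematical analysis

### 3.1 Statement of the model

The speed $v$ and the energy $e$ are driven by a measurable force $f$:

$$\dot v=f-\phi(v),\qquad \dot e=\sigma(e)-fv,\qquad v(0)=0,\quad e(0)=e^0>0. \tag{1}$$

A trajectory is *feasible* if

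$$0\le f\le f_M,\qquad e\ge 0. \tag{2}$$

The hypotheses are those of [3]:

$$\phi,\sigma \text{ are } C^2,\qquad \phi(0)=0,\quad \phi'>0,\quad v\phi'(v)\text{ is nondecreasing},\qquad \sigma\ge0. \tag{3}$$

The problem is to cover a distance $D$ in the least time $T$. Throughout, "increasing" and "decreasing" are meant strictly.

Since $\phi'(v)\ge\phi'(1)/v$ for $v\ge1$, the drag is unbounded, and we may set $v_M:=\phi^{-1}(f_M)$. Let $V$ be the speed obtained with $f\equiv f_M$. It is increasing, and by comparison every force with values in $[0,f_M]$ gives

$$0\le v(t)\le V(t)<v_M. \tag{4}$$

So the force $f\equiv f_M$ is optimal whenever it is feasible. Let $D_M$ be the supremum of the distances for which it is optimal. If $D>D_M$ and $T$ is the optimal time, then

$$\text{the force } f\equiv f_M \text{ is not feasible on } [0,T]. \tag{5}$$

An optimal trajectory also maximizes $\int_0^T v\,dt$ among the feasible trajectories on $[0,T]$, since one that went farther would pass $D$ before time $T$. The proofs use only this property and (5).

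Define the *total energy* $E:=e+v^2/2$ and the *dissipation* $P(v):=v\phi(v)$. Then

$$\dot E=\sigma(e)-P(v). \tag{6}$$

As $P'=\phi+v\phi'$, we have, for some constant $C$,

$$P(0)=0,\qquad P'\text{ is increasing on }[0,v_M],\qquad 0<P'(v)\le Cv\ \text{ on }(0,v_M]. \tag{7}$$

Finally, if a trajectory is feasible on $[0,a]$, then

$$e(a)=0\quad\Longrightarrow\quad f_Mv(a)\ge\sigma(0). \tag{8}$$

Otherwise $\dot e\ge\sigma(e)-f_Mv>0$ near $a$, and $e$ would be negative just before $a$.

### 3.2 Main results

An *arc* is a time interval of positive length. It has *maximal force* if $f=f_M$ a.e. on it, and *zero energy* if $e=0$ on it. It is *singular* if no constraint is active in its interior. (The switching function of any Pontryagin multiplier then vanishes there, so this agrees with the usage of [3].)

**Theorem 3.1.** *Let* (3) *hold and $D>D_M$. Every optimal trajectory has the following properties.*

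(i) *It starts with a maximal force arc, and $e(T)=0$.*

(ii) *If $\sigma$ is a positive constant, there exist $0<t_a\le t_b<T$ such that $(0,t_a)$ is a maximal force arc, $(t_a,t_b)$ is either empty or a singular arc with constant speed, and $(t_b,T)$ is a zero energy arc.*

Point (i) is the content of Lemmas 3.3 and 3.4. Point (ii) will follow from Lemma 3.2 and Proposition 3.5.

### 3.3 The two ends of the race

In this section $(f,v,e)$ is optimal. The competitors built below tend uniformly to $(v,e)$ as their parameter tends to $0$. We may therefore modify $\sigma$ for $e<0$ and for large $e$, and assume that it is nonnegative and Lipschitz on $\mathbb R$. Let $L$ be a Lipschitz constant for $\sigma$, and for $\phi$ on $[0,v_M]$, and set $\Lambda:=\exp(LT)$.

**Lemma 3.2.** *If $e(t)\ge\kappa(T-t)$ on $[a,T]$ for some $a<T$ and $\kappa>0$, then $f=f_M$ a.e. on $[a,T]$.*

*Proof.* Assume the contrary. For small $\varepsilon>0$, replace $f$ on $[a,T]$ by $f+\varepsilon(f_M-f)$, and let $(v_\varepsilon,e_\varepsilon)$ be the new state. By Gronwall's lemma, on $[a,T]$,

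$$|e_\varepsilon-e|\le C\varepsilon,\qquad v_\varepsilon(t)-v(t)\ge\frac{\varepsilon}{\Lambda}\int_a^t(f_M-f),$$

with $C$ independent of $\varepsilon$. So the distance grows by at least $\alpha\varepsilon$, for some $\alpha>0$, and $e_\varepsilon\ge0$ up to time $T-\theta$, where $\theta:=C\varepsilon/\kappa$.

Now set the force to zero on $[T-\theta,T]$. The energy is nondecreasing there, so the trajectory is feasible. This second change lowers the speed by at most $f_M\theta$ during a time $\theta$, and so costs a distance $O(\varepsilon^2)$. The net gain is positive, contradicting optimality. □

**Lemma 3.3.** *We have $e(T)=0$.*

*Proof.* Assume that $e(T)>0$. By Lemma 3.2, $f=f_M$ a.e. on every interval $[a,T]$ on which $e$ is positive. In view of (5), $e$ must vanish somewhere. Let $a$ be its last zero. On $[a,T]$ the force is maximal and the speed increases, so $f_Mv\ge\sigma(0)$ by (8). Hence $\dot e\le\sigma(e)-\sigma(0)\le Le$. Since $e(a)=0$, this gives $e(T)\le0$, a contradiction. □

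**Lemma 3.4.** *The trajectory starts with a maximal force arc.*

*Proof.* a) *The competitor.* By Lemma 3.3, there is a first time $b$ at which $e=e^0/2$. Since $\sigma\ge0$, we have $\int_0^bfv\ge e^0/2$. Let $c>0$ satisfy $f_McT\le e^0/4$. As long as $v\le c$, the work $\int fv$ is at most $e^0/4$. So $v$ first reaches $c$ at some time $s<b$, and

$$\int_s^b fv\,dt\ge e^0/4. \tag{9}$$

On $[0,s]$ take the speed $\tilde v:=\min(V,c)$, whose force is first $f_M$ and then $\phi(c)<f_M$. On $[s,T]$ take the force $(1-\varepsilon)f$, with $\varepsilon\in[0,1)$ chosen below. We have $v\le\tilde v\le c$ on $[0,s]$, with equalities at time $s$. Set

$$G:=\int_0^s(\tilde v-v)\,dt\in[0,cT].$$

It suffices to show that $G=0$ for small $c$, since then $v=V$ near time $0$.

b) *Feasibility.* Let $d:=\tilde e-e$. The right hand side $\sigma(E-v^2/2)-P(v)$ of (6) has Lipschitz constant $L$ in $E$. By (7), it has Lipschitz constant $O(c)$ in $v\in[0,c]$. Gronwall's lemma gives $|\tilde E-E|\le C_1cG$ on $[0,s]$, with $C_1$ independent of $c$. Hence

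$$|d(s)|\le C_1cG,\qquad d=O(c^2)\ \text{ on }[0,s].$$

On $[s,T]$ we have $0\le v-\tilde v\le\varepsilon f_MT$. Therefore $\dot d\ge\ell(t)d+\varepsilon fv$, with $|\ell|\le L$, and

$$d(t)\ge-\Lambda C_1cG+\frac{\varepsilon}{\Lambda}\int_s^tfv,\qquad t\in[s,T].$$

Choose $\varepsilon:=4\Lambda^2C_1cG/e^0$, which is $O(c^2)$. By (9), $d\ge0$ on $[b,T]$. On $[0,b]$ we have $d\ge-O(c^2)$ and $e\ge e^0/2$. The competitor is thus feasible for small $c$.

c) *Distance.* The competitor gains at least $G-\varepsilon f_MT^2=G\,(1-O(c))$. For small $c$, optimality forces $G=0$. □

### 3.4 Bounding the speed

In this section $\sigma$ is a positive constant and (5) holds.

#### 3.4.1 Framework

Under maximal force, the energy first vanishes at some time $t_M<T$. By (8), $\sigma\le f_MV(t_M)<f_Mv_M=P(v_M)$. So there is a unique $v_*\in(0,v_M)$ with $P(v_*)=\sigma$.

A feasible trajectory with $e(a)=0$ can be continued at zero energy, by taking $f=\sigma/v$. Indeed, the speed then solves

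$$v\dot v=\sigma-P(v), \tag{10}$$

so it either equals $v_*$ or moves monotonically towards $v_*$ without reaching it. The bound $f\le f_M$ amounts to $f_Mv\ge\sigma$. This holds for $v(a)$ by (8), and for $v_*$ because $P(v_*)\le f_Mv_*$, hence it holds in between.

The *greedy strategy* uses maximal force on $[0,t_M]$ and zero energy on $[t_M,T]$. Let $\bar c$ be its largest speed. For $c\in[0,\bar c]$, the *strategy with bound $c$* is as follows:

1. follow the greedy strategy until the first time $t_1$ at which the speed equals $c$;
2. keep the speed $c$, with force $\phi(c)$, as long as the energy remains nonnegative, say until $t_2\in[t_1,T]$;
3. if $t_2<T$, finish at zero energy.

This strategy is feasible, and it is the greedy one when $c=\bar c$. Denote its speed by $w$ and its total energy by $y$. The greedy speed either increases throughout or is largest at $t_M$, so $w$ increases on $[0,t_1]$. In the second phase the energy has slope $\sigma-P(c)$. Thus $t_2<T$ implies $c>v_*$, and then $w$ decreases on $[t_2,T]$.

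For $z\ge0$, set

$$H(t,z):=P\big(\min(V(t),\sqrt{2z})\big).$$

By (7), $H$ is Lipschitz in $z$, uniformly in $t$. By (2) and (4), every feasible trajectory satisfies

$$P(v)\le H(t,E), \tag{11}$$

with equality whenever $v=V$ or $e=0$. In particular $P(w)=H(t,y)$ outside $[t_1,t_2]$, and on all of $[0,T]$ if $c=\bar c$. Since $w\le c$, with equality on $[t_1,t_2]$, we get

$$\dot y=\sigma-\min\big(P(c),H(t,y)\big),\qquad y(0)=e^0.$$

By Gronwall's lemma, $y$ depends continuously on $c$, in the uniform norm.

#### 3.4.2 Comparison

**Proposition 3.5.** *Let $v\not\equiv0$ be the speed of a feasible trajectory on $[0,T]$. There exists $c\in(0,\bar c]$ such that the strategy with bound $c$ satisfies*

$$\int_0^Tv\,dt\le\int_0^Tw\,dt,$$

*with equality only if $v=w$.*

*Proof.* a) *Choice of $c$.* Set $Z:=y-E$, so that $Z(0)=0$ and $\dot Z=P(v)-P(w)$. On an interval where $P(w)=H(t,y)$, inequality (11) gives

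$$\dot Z\le H(t,E)-H(t,y)=\ell(t)Z,$$

with $\ell$ bounded. Hence $Z\exp(-\int\ell)$ is nonincreasing on such an interval.

For $c=\bar c$, this shows that $Z(T)\le0$. For $c=0$, we have $Z(T)=\int_0^TP(v)>0$. By continuity, we can fix $c\in(0,\bar c]$ with $Z(T)=0$. The same monotonicity then gives

$$Z\le0\ \text{ on }[0,t_1],\qquad Z\ge0\ \text{ on }[t_2,T]. \tag{12}$$

b) *Convexity.* On $(0,T]$, set $m:=1/P'(w)$. Since $P$ is strictly convex,

$$\Delta:=m\dot Z-(v-w)=\frac{P(v)-P(w)-P'(w)(v-w)}{P'(w)}\ge0,$$

with equality only where $v=w$. The continuous weight $m$ decreases on $(0,t_1]$, is constant on $[t_1,t_2]$, and increases on $[t_2,T]$. So $Z\,dm\ge0$ by (12). For $0<\delta<t_1$, an integration by parts gives

$$\int_\delta^Tm\dot Z\,dt=-m(\delta)Z(\delta)-\int_\delta^TZ\,dm\le-m(\delta)Z(\delta)\le\delta v_M.$$

The last inequality holds because $-Z(\delta)\le\delta P(w(\delta))$ and $P(w)\le wP'(w)$. Letting $\delta\downarrow0$, we obtain

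$$\int_0^T(w-v)\,dt\ge\int_0^T\Delta\,dt,$$

which proves both claims. □

*Proof of Theorem 3.1.* Only (ii) remains. By Proposition 3.5, an optimal trajectory is the strategy with bound $c$, for some $c>0$.

Suppose that $t_2<T$, so that $c>v_*$. Then $t_1\le t_M$, because a greedy speed that still increases after $t_M$ stays below $v_*$. On $(t_1,t_2)$ the force is $\phi(c)\in(0,f_M)$ and the energy decreases linearly to $0$. So (ii) holds with $t_a=t_1$ and $t_b=t_2$.

Suppose that $t_2=T$. We claim that $e=0$ on $[t_1,T]$. If $t_1=T$, the strategy is greedy and this is clear. If $t_1<T$, then $e$ is affine and nonnegative on $[t_1,T]$. Were it not identically zero, Lemma 3.2 would apply on the second half of this interval and give $f=f_M$, whereas $f=\phi(c)<f_M$. This proves the claim. Consequently $t_1\ge t_M$, and (ii) holds with $t_a=t_b=t_M$. □

### 3.5 Recreation when the speed decreases

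In [3], point (ii) is deduced from a more general statement, Theorem 3.16 there, which concerns a relaxed model of recreation when slowing down. We now check that our proof covers it as well.

Let $\eta$ be a convex $C^1$ function that vanishes on $\mathbb R_+$, and set $R(v):=\eta(-\phi(v))$. Then $R$ is $C^1$, nonnegative and nondecreasing, and $R(0)=R'(0)=0$. The energy equation in (1) is replaced by

$$\dot e=\sigma-fv+\Big(1-\frac f{f_M}\Big)R(v). \tag{13}$$

As in [3], define $Q:=(v\phi)'+(\phi R)'/f_M-R'$.

**Theorem 3.6.** *Let $\phi$ satisfy* (3), *let $\sigma$ be a positive constant, and let $Q$ be increasing on $[0,v_M]$. If* (5) *holds, every feasible trajectory of the model* (13) *that maximizes the distance on $[0,T]$ has the structure described in Theorem* 3.1(ii). *In particular, so does every minimal time trajectory when $D>D_M$.*

*Proof.* Set $k(v):=v+R(v)/f_M$ and $K(v):=\int_0^vk$, and redefine

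$$E:=e+K(v),\qquad P:=k\phi-R=v\phi-(1-\phi/f_M)R.$$

Since (13) reads $\dot e=\sigma+R(v)-fk(v)$, we again have $\dot E=\sigma-P(v)$. The other facts used in the proof of Theorem 3.1(ii) persist:

- We have $P(0)=0$, $P'=Q$ and $Q(0)=0$. So $P$ is increasing and strictly convex on $[0,v_M]$. On this interval $P(v)\le f_Mv$, with equality at $v_M$.
- On $[0,v_M]$ we have $P'=k\phi'+\phi-(1-\phi/f_M)R'\le Ck$. So $H$, defined with $K^{-1}(z)$ in place of $\sqrt{2z}$, is Lipschitz in $z$.
- We have $\dot e\ge\sigma-f_Mv$, with equality at maximal force. So (8) holds, and $t_M$ and $D_M$ are unchanged.
- The zero energy force is $(\sigma+R(v))/k(v)$. It is positive, and it is at most $f_M$ exactly when $f_Mv\ge\sigma$. Equation (10) becomes $k(v)\dot v=\sigma-P(v)$, with the same monotonicity.
- The right hand side of (13) is Lipschitz in $(f,v)$ and nonnegative for $f=0$. So the proof of Lemma 3.2 applies.

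With these substitutions, section 3.4 holds word for word. It does not use Lemmas 3.3 and 3.4. □

## 4 Conclusion

We have recovered the structure theorem of Bonnans and Aftalion, with its original hypotheses, without optimality conditions. The behavior at the two ends of the race comes from two variations, valid for any nonnegative $C^2$ oxygen uptake. For a positive constant uptake, the three arcs come from a single comparison: any run is matched or beaten by a strategy with bounded speed that ends with the same total energy. The search for the best run then reduces to the choice of one number, the bound $c$.

The function $Q$ of [3], which appears there in the derivative of the switching function, is here the derivative of the dissipation. Its monotonicity is thus a convexity hypothesis. We have not considered the other questions studied in [3], such as nonexistence for the unrelaxed recreation model or bounds on the derivative of the force.

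## References

[1] A. Aftalion. How to run 100 meters? arXiv:1606.09497, 2016.

[2] A. Aftalion and J.F. Bonnans. Optimization of running strategies based on anaerobic energy and variations of velocity. *SIAM J. Appl. Math.*, 74(5):1615–1636, 2014.

[3] J.F. Bonnans and A. Aftalion. Optimization of running strategies based on anaerobic energy and variations of velocity. Research Report 8344, Inria, 2013.

[4] C. Hamburger. The optimal runner: a control problem with phase constraint. *Z. Anal. Anwend.*, 12(2):379–391, 1993.

[5] G.H. Hardy, J.E. Littlewood, and G. Pólya. Some simple inequalities satisfied by convex functions. *Messenger of Math.*, 58:145–152, 1929.

[6] J.B. Keller. A theory of competitive running. *Physics Today*, 26(9):42–47, 1973.

[7] J.B. Keller. Optimal velocity in a race. *Amer. Math. Monthly*, 81:474–480, 1974.

[8] R. Maroński. O "teorii biegów lekkoatletycznych". *Zeszyty Naukowe Politechniki Śląskiej, Mechanika*, 107, 1992.

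[9] R. Maroński. Minimum-time running and swimming: an optimal control approach. *J. Biomech.*, 29(2):245–249, 1996.

[10] N. Moehle. Optimal racing of an energy-limited vehicle. arXiv:2306.06419, 2023.
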